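# Tight semidefinite relaxations of quadratic third-order tensor programs with few simultaneously active constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The semidefinite programming (SDP) relaxation of a quadratic tensor program in an $n_1\times n_2\times n_3$ variable is known to be tight when it is solvable and the total number of constraints is at most $\mu=\binom{n_2n_3+2}{2}-\binom{n_2+1}{2}-1$. We replace the total number by the largest number $\kappa$ of linearly independent constraints active at one feasible point of the nonconvex problem, points at infinity included. If the problem is feasible, the relaxation is bounded below and $\kappa\le\mu$, then there is no gap, however many constraints there are. In the single dimension $n_1=n_2(n_3-1)+1$ the condition is $\kappa\le\mu-1$. Both bounds are sharp. For larger $n_1$ and almost all feasible constraint data, $\kappa\le\mu$ is also necessary for tightness with every objective whose relaxation is bounded below. If some Lagrangian is strictly convex, it suffices that at most $\mu-1$ constraints are active at each optimal tensor. Finally, for homogeneous problems over a bounded intersection of centered ellipsoids, we determine the exact worst-case relaxation ratio in terms of the number of constraints active at optimal tensors.

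**Keywords** quadratic third-order tensor programming, quadratic matrix programming, SDP relaxation, active constraints, approximation ratio

**MSC:** 15A69, 90C20, 90C22, 90C26

## 1. Introduction

A third-order tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ can be regarded as a list of frontal slices $X^1,\dots,X^{n_3}\in\mathbb R^{n_1\times n_2}$. Yang, Yang and Zhao [18] introduced the *quadratic third-order tensor programming* (QTTP) problem

$$\min\ f_0(\mathcal X)\quad\text{s.t.}\quad f_p(\mathcal X)\le0,\quad p=1,\dots,m,\tag{1.1}$$

where $f_p(\mathcal X)=f_p(\mathcal X,1)$ and

$$f_p(\mathcal X,\tau)=\sum_{l=1}^{n_3}\Big(A^p\bullet X^l(X^l)^T+2\tau\,B^p\bullet X^l\Big)+c^p\tau^2 .$$

Here $A^p\in\mathbb R^{n_1\times n_1}$ is symmetric, $B^p\in\mathbb R^{n_1\times n_2}$ and $c^p\in\mathbb R$. The case $n_3=1$ is Beck's quadratic matrix programming (QMP) problem [4], and the case $n_2=n_3=1$ is the general quadratically constrained quadratic program. We put

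$$r=n_2n_3,\qquad n=n_1+n_2,\qquad \mu=\binom{r+2}{2}-\binom{n_2+1}{2}-1 .$$

The known tightness theorems for general QTTP data restrict $m$. Theorem 2.1 of [18] requires $m\le n_2$ and solvability of the relaxation and its dual. After unfolding the tensor, Beck's theorem [4] allows $m\le r$. Wang and Kılınç-Karzan [16] obtain convex hull exactness in the same range under a definiteness assumption. The best bound we know is that of Beck, Drori and Teboulle [5], whose result applies to the unfolded problem: a solvable relaxation is tight if $n\le r$ or $m\le\mu$.

For vector variables, arbitrarily many constraints are allowed under non-intersection conditions [17, 10, 1, 2]. These are conditions on pairs of constraints, and correspond to $\mu=1$. It is also known that rank bounds for an SDP need only count the constraints active on the *relaxed* feasible set [13, 8]. A relaxed point, however, can have more active constraints than any feasible tensor.

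We count active constraints in the original problem. A *feasible pair* is a pair $(\mathcal X,\tau)\neq0$ with $f_p(\mathcal X,\tau)\le0$ for $p=1,\dots,m$. If $\tau\ne0$, it represents the feasible tensor $\mathcal X/\tau$. Pairs with $\tau=0$ are points at infinity, and there are none when a nonnegative combination of $A^1,\dots,A^m$ is positive definite. Define

$$\kappa=\max_{(\mathcal X,\tau)\ \text{feasible}}\ \dim\operatorname{span}\{f_p:\ p\ge1,\ f_p(\mathcal X,\tau)=0\}.\tag{1.2}$$

Thus $\kappa\le m$, and an equality written as two inequalities counts once.

Our main result, Theorem 2.1, concerns a feasible problem whose relaxation is bounded below. It states that the relaxation is tight if $\kappa\le\mu$, with $\mu-1$ in place of $\mu$ when $n=r+1$. It needs no bound on $m$ and no constraint qualification. For example, a QMP with $n_1\ge2$ may have any number of constraints, provided at most $n_2$ of them are active at each feasible pair. Theorem 3.1 shows that, for $n\ge r+2$ and almost all feasible constraint data, the condition $\kappa\le\mu$ is also necessary for tightness with all such objectives.

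Section 2 proves the main theorem and two companion criteria. One uses the sign patterns of the constraints, and the other uses only the optimal tensors. Section 3 treats sharpness and necessity. Section 4 bounds the gap of the homogeneous problem when more constraints are active at the optimum.

We write $A\bullet B=\operatorname{Tr}A^TB$, and $\|\cdot\|$ is the Frobenius norm. The space of symmetric $n\times n$ matrices is $\mathbb S^n$, and $\mathbb S(V)$ is the subspace of those with range in $V\subseteq\mathbb R^n$. We put $\mathbb D^n=\{U\in\mathbb S^n:U\succeq0,\ \operatorname{Tr}U=1\}$. The infimum of a minimization problem (P) is $v_{\min}(\mathrm P)$.

## 2. Semidefinite relaxation of the QTTP problem and tightness with arbitrarily many constraints

Partition matrices in $\mathbb S^n$ into blocks of sizes $n_1$ and $n_2$, and set

$$M_p=\begin{pmatrix}A^p&B^p\\(B^p)^T&\frac{c^p}{r}I_{n_2}\end{pmatrix},\qquad W=\begin{pmatrix}X^1&\cdots&X^{n_3}\\ \tau I_{n_2}&\cdots&\tau I_{n_2}\end{pmatrix},\qquad U(\mathcal X,\tau)=WW^T .$$

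The SDP relaxation of (1.1) is

$$\text{(R)}\qquad \min\ M_0\bullet U\quad\text{s.t.}\quad M_p\bullet U\le0\ \ (1\le p\le m),\quad U_{22}=n_3I_{n_2},\quad U\succeq0 .$$

It is equivalent to the relaxation (RHQTP) of [18], which has one variable $U^l$ for each slice: take $U=\sum_lU^l$ in one direction and $U^l=U/n_3$ in the other. We call (R) *tight* if $v_{\min}(1.1)=v_{\min}(\mathrm R)$ and (1.1) is solvable whenever (R) is.

Let $\mathbb E$ be the space of $U\in\mathbb S^n$ such that $U_{22}=n_3\sigma(U)I_{n_2}$ for some scalar $\sigma(U)$. The correspondence $f_p\mapsto M_p$ identifies the functions allowed in (1.1) with $\mathbb E$. We shall use the number

$$d=\binom{r+2}{2}-2=\mu+\dim\mathbb E^\perp.\tag{2.1}$$

**Property 2.1**

(1) $M_p\bullet U(\mathcal X,\tau)=f_p(\mathcal X,\tau)$, $\ \sigma(U(\mathcal X,\tau))=\tau^2$, and $\operatorname{Tr}U(\mathcal X,\tau)=\|\mathcal X\|^2+r\tau^2$.

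(2) The matrices $U(\mathcal X,\tau)$ are exactly the positive semidefinite matrices in $\mathbb E$ of rank at most $r$.

*Proof.* Part (1) and one inclusion in (2) are immediate. Conversely, let $U=YY^T\in\mathbb E$ with $Y\in\mathbb R^{n\times r}$, and put $\tau=\sqrt{\sigma(U)}$. The last $n_2$ rows of $Y$ have the same Gram matrix as the rows of $\tau(I_{n_2},\dots,I_{n_2})$. Hence $YQ$ has the form of $W$ for some orthogonal $Q$. $\square$

We need some convex geometry. For a compact convex set $K$ in a Euclidean space and $x\in K$, let $T_K(x)$ be the linear space of all $h$ such that $x\pm\epsilon h\in K$ for some $\epsilon>0$. The *one-skeleton* of $K$ is

$$\operatorname{sk}K=\{x\in K:\dim T_K(x)\le1\}.$$

A set $F\subseteq K$ is *extremal* if it contains every segment of $K$ whose relative interior meets $F$. Every union of faces is extremal. The next lemma is an elementary form of the connectedness of the one-skeleton, studied by Larman and Rogers [11].

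**Lemma 2.1**

Let $F$ be a nonempty closed extremal subset of a compact convex set $K$.

(1) If $\ell$ is linear and $\min_F\ell>\min_K\ell$, then some minimizer of $\ell$ on $F$ is a limit of points of $(\operatorname{sk}K)\setminus F$.

(2) If $\operatorname{sk}K\subseteq F\cup F'$, where $F'$ is closed and disjoint from $F$, then $F$ contains every extreme point of $K$.

*Proof.* (1) Among the minimizers of $\ell$ on $F$, choose $x$ of largest norm. If $x$ were the midpoint of a nontrivial segment of $K$, that segment would lie in $F$ and consist of minimizers, and one endpoint would have larger norm. So $x$ is extreme in $K$.

Take $y\in K$ with $\ell(y)<\ell(x)$. Put $x_i=x+(y-x)/i$ and $K_i=\{z\in K:\ell(z)=\ell(x_i)\}$. By the theorems of Minkowski and Carathéodory,

$$x_i=\theta_iz_i+(1-\theta_i)w_i,\qquad \frac1{\dim K+1}\le\theta_i\le1,$$

where $z_i$ is extreme in $K_i$ and $w_i\in K_i$. Pass to a subsequence along which $\theta_i,z_i,w_i$ converge. Since $x$ is extreme, $z_i\to x$. We have $T_K(z_i)\cap\ker\ell=\{0\}$, so $z_i\in\operatorname{sk}K$. Also $\ell(z_i)<\ell(x)$, so $z_i\notin F$.

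(2) No point of $F$ is a limit of points of $F'$. By (1), every linear function has the same minimum on $F$ and on $K$. Hence $K=\operatorname{conv}F$. $\square$

Now let $N_i\in\mathbb S^n$ be finitely many matrices, and put

$$\begin{gathered}K=\{U\in\mathbb D^n:N_i\bullet U\le0\ \text{for all }i\},\qquad G=\{U\in K:\operatorname{rank}U\le r\},\\ L(U)=\operatorname{span}\{N_i:N_i\bullet U=0\}.\end{gathered}\tag{2.2}$$

The set $G$ is closed. It is extremal because the range of an interior point of a segment of positive semidefinite matrices contains the range of every point of that segment.

If $U\in K$ has range $V$, every traceless matrix in $\mathbb S(V)\cap L(U)^\perp$ belongs to $T_K(U)$. This gives Pataki's inequality [13]:

$$\dim T_K(U)\ge\binom{\operatorname{rank}U+1}{2}-1-\dim L(U).\tag{2.3}$$

For a subspace $L\subseteq\mathbb S^n$, write

$$K_L=\mathbb D^n\cap L^\perp,\qquad G_L=\{U\in K_L:\operatorname{rank}U\le r\}.$$

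Only the equations given by $L$ are imposed on these sets. If $\dim L\le d$, then (2.3), applied to $K_L$, shows that all its extreme points lie in $G_L$. Consequently,

$$K_L=\operatorname{conv}G_L,\quad\text{and every nonempty closed face of }K_L\text{ meets }G_L.\tag{2.4}$$

We also use Hopf's theorem [9] that, for $k\ge2$, there is no continuous injection of $\mathbb{RP}^k$ into the $(k+1)$-sphere. We recall the standard argument, in Čech cohomology mod 2. By Alexander duality, the complement of an embedded copy has two components, and their complements $C_1,C_2$ in the sphere satisfy $H^k(C_i)=0$. By the Mayer–Vietoris sequence, the generator $x$ of $H^1(\mathbb{RP}^k)$ extends to $C_1$ or to $C_2$. This gives $x^k=0$, which is false.

The following auxiliary lemma is in the spirit of Barvinok's rank theorem [3], from which we take the idea of mapping a projective space into a sphere.

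**Lemma 2.2**

If $n\ge r+2$ and $\dim L\le d$, then $G_L$ is empty or connected.

*Proof.* Suppose that $G_L$ is the union of disjoint nonempty compact sets $G_1,G_2$. For a subspace $V\subseteq\mathbb R^n$, the set $K_L(V)=K_L\cap\mathbb S(V)$ is a closed face of $K_L$. Call $V$ a *bridge* if $\dim V=r+1$ and $K_L(V)$ meets both $G_1$ and $G_2$.

*Step 1: a bridge exists.* Let $F_i$ be the union of those $K_L(V)$, with $\dim V=r+1$, that meet $G_i$. This set is extremal and contains $G_i$. It is closed because the Grassmannian is compact.

By (2.3), all points of $\operatorname{sk}K_L$ have rank at most $r+1$. By (2.4), they lie in $F_1\cup F_2$. If $F_1$ and $F_2$ were disjoint, Lemma 2.1(2) would put every extreme point in both, which is absurd.

So there are intersecting faces $K_L(V_1)$ and $K_L(V_2)$ that meet $G_1$ and $G_2$, respectively. Their intersection meets $G_L$ by (2.4). Therefore $V_1$ or $V_2$ is a bridge.

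*Step 2: the face of a bridge is a segment.* Let $V$ be a bridge. The connected set $K_L(V)$ cannot lie in $G_L$, so it contains a matrix with range $V$. It is therefore a convex body in the affine space

$$\mathbb A(V)=\{U\in\mathbb S(V)\cap L^\perp:\operatorname{Tr}U=1\}.$$

Its boundary in this space consists of the matrices that are singular on $V$, that is, it equals the disconnected set $K_L(V)\cap G_L$. A convex body of dimension at least two has connected boundary. Hence $K_L(V)$ is a segment, with one endpoint in each $G_i$.

Since $\dim\mathbb S(V)=d+2$, it follows that $\dim L=d$ and that the $d+1$ equations defining $\mathbb A(V)$ are independent on $\mathbb S(V)$.

*Step 3: every subspace of dimension $r+1$ is a bridge.* The set of bridges is closed by compactness. To see that it is open, let $V'$ vary near a bridge, and choose an orthonormal basis of $V'$ continuously. The defining equations remain independent. In this basis we therefore have $\mathbb A(V')=Z+\mathbb R\Delta$, where $Z\succ0$ and the nonzero traceless matrix $\Delta$ depend continuously on $V'$.

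The endpoints of $K_L(V')$ are $Z-\Delta/\lambda$, where $\lambda$ is the largest or the smallest eigenvalue of $Z^{-1/2}\Delta Z^{-1/2}$. Both eigenvalues are nonzero because $\Delta$ is indefinite. The endpoints thus move continuously in $G_L$, and they remain in $G_1$ and $G_2$, respectively. The claim follows since the Grassmannian is connected.

*Step 4: the contradiction.* Fix $H\subseteq\mathbb R^n$ of dimension $r+2$, and let

$$\mathbb P=\{\Delta\in\mathbb S(H)\cap L^\perp:\operatorname{Tr}\Delta=0\}.$$

By Steps 2 and 3, $\dim\mathbb P=\binom{r+3}{2}-d-1=r+3$.

For a unit vector $v\in H$, let $g(v)$ be the orthogonal projection of $vv^T$ onto $\mathbb P$. On $K_L(H)$, the functions $g(v)\bullet U$ and $v^TUv$ differ by a constant. Since $H\cap v^\perp$ is a bridge, their set of minimizers is $K_L(H\cap v^\perp)$, and this set contains a matrix with range exactly $H\cap v^\perp$.

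Different lines $\mathbb Rv$ therefore give different sets of minimizers, and none of these sets is all of $K_L(H)$. Hence $g(v)\ne0$, and $\pm v\mapsto g(v)/\|g(v)\|$ is a continuous injection of $\mathbb{RP}^{r+1}$ into the $(r+2)$-sphere. This contradicts Hopf's theorem. $\square$

The next proposition is the central step. It transfers a bound on active constraints from the low-rank points to the whole relaxed set.

**Proposition 2.1**

In the notation of (2.2), suppose that $G\ne\emptyset$ and that every $U\in G$ satisfies

$$\dim L(U)\le\begin{cases}d,&n\ne r+1,\\ d-1,&n=r+1.\end{cases}$$

Then $K=\operatorname{conv}G$, and the same bound holds for every $U\in K$.

*Proof.* If $n\le r$, then $G=K$. Assume $n\ge r+1$.

Consider the finitely many $d$-dimensional subspaces $L$ spanned by some of the $N_i$. For each of them, $K\cap K_L$ is a closed face of $K$, possibly empty. Call $L$ *visible* if this face meets $G$. When $n=r+1$, no subspace is visible.

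We claim that every visible $L$ satisfies

$$N_i\bullet U<0\qquad\text{for all }U\in K_L\text{ and all }N_i\notin L.\tag{2.5}$$

The set $G_L\cap K$ is nonempty and closed in $G_L$. At each of its points we have $L\subseteq L(U)$ and $\dim L(U)\le d$, so $L(U)=L$. Thus every constraint with $N_i\notin L$ is strict there. The constraints with $N_i\in L$ vanish on all of $G_L$. Hence $G_L\cap K$ is also open in $G_L$.

By Lemma 2.2, $G_L\subseteq K$. So the inequalities in (2.5) hold on $G_L$, and by (2.4) they hold on $K_L$. In particular, $K_L\subseteq\operatorname{conv}G\subseteq K$.

Now put

$$F=G\cup\bigcup_{L\ \text{visible}}K_L,\qquad F'=\bigcup_{L\ \text{not visible}}(K\cap K_L).$$

Both sets are closed, and $F$ is nonempty and extremal. They are also disjoint. Indeed, $G\cap F'=\emptyset$ by definition. If $L$ is visible and $L'$ is not, some $N_i$ belongs to $L'\setminus L$, and (2.5) gives $K_L\cap K_{L'}=\emptyset$.

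If $U\in(\operatorname{sk}K)\setminus G$, then (2.3) gives $\dim L(U)\ge d$. So $U$ belongs to one of the sets $K_L$. Therefore $\operatorname{sk}K\subseteq F\cup F'$. By Lemma 2.1(2), every extreme point of $K$ lies in $F\subseteq\operatorname{conv}G$. This proves $K=\operatorname{conv}G$.

Finally, $F'$ is a union of closed faces and contains no extreme point, so it is empty. Any $U\in K$ with $\dim L(U)\ge d$ thus lies in $K_L$ for a visible $L$. This is impossible when $n=r+1$, and otherwise (2.5) gives $L(U)=L$. $\square$

In the rest of Sections 2 and 3, the $N_i$ are $M_1,\dots,M_m$ together with a basis of $\mathbb E^\perp$ and its negatives. Thus

$$K=\{U\in\mathbb D^n\cap\mathbb E:\ M_p\bullet U\le0,\ p=1,\dots,m\}.$$

By Property 2.1, $G$ consists of the matrices $U(\mathcal X,\tau)$ of trace one given by feasible pairs. We can now prove the main result.

**Theorem 2.1**

Let $m$ be arbitrary. Suppose that (1.1) is feasible and that

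$$\kappa\le\begin{cases}\mu,&n_1\ne n_2(n_3-1)+1,\\ \mu-1,&n_1=n_2(n_3-1)+1.\end{cases}$$

Then $K=\operatorname{conv}G$, and (R) is tight for every objective with $v_{\min}(\mathrm R)>-\infty$.

*Proof.* The set $G$ is nonempty, and $\dim L(U)\le\dim\mathbb E^\perp+\kappa$ on $G$. The exceptional value of $n_1$ is the one for which $n=r+1$. So (2.1) and Proposition 2.1 give $K=\operatorname{conv}G$.

Let $U$ be feasible for (R). Since $U/\operatorname{Tr}U\in K$, there are finitely many feasible pairs such that

$$U=\sum_iU(\mathcal X_i,\tau_i),\qquad\sum_i\tau_i^2=\sigma(U)=1.$$

If $\tau_i=0$, then $U+tU(\mathcal X_i,0)$ is feasible for (R) for all $t\ge0$. As (R) is bounded below, $f_0(\mathcal X_i,0)\ge0$. Hence

$$M_0\bullet U\ge\sum_{\tau_i\ne0}\tau_i^2f_0(\mathcal X_i/\tau_i)\ge\min_{\tau_i\ne0}f_0(\mathcal X_i/\tau_i).$$

So for each feasible $U$ there is a feasible tensor whose objective value is no larger. Together with $v_{\min}(\mathrm R)\le v_{\min}(1.1)$, this proves tightness. $\square$

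**Example 2.1**

Let $n\ge r+2$ and $\mu\ge4$. Take tensors $\mathcal C^p$ of norm one, each with equal frontal slices, whose pairwise inner products are at most $1/4$. Their number can be exponential in $n_1n_2$. Take any symmetric matrices $A^p$ of spectral norm less than $1/8$, and impose

$$\|\mathcal X\|^2\le1,\qquad \sum_lA^p\bullet X^l(X^l)^T+\langle\mathcal C^p,\mathcal X\rangle\le\frac78\quad\text{for all }p .$$

No cut is redundant, since $\mathcal C^p$ violates only the $p$th one. An active cut requires $\langle\mathcal C^p,\mathcal X\rangle>3/4$. A sum of four distinct $\mathcal C^p$ has norm at most $\sqrt7<3$, so at most three cuts are active together. Hence $\kappa\le4$, and (R) is tight for every objective.

**Remark 2.1**

(1) For a feasible problem with $n\ge r+2$, Proposition 2.1 shows that $\kappa\le\mu$ holds if and only if no $\mu+1$ linearly independent constraints are active together on $K$. The hypothesis can therefore be tested by at most $\binom m{\mu+1}$ semidefinite feasibility problems.

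(2) Points at infinity cannot be omitted from (1.2). Let $n_1=2$ and $n_2=n_3=1$, and minimize $x_1$ subject to $1-x_1^2\le0$ and $-x_1\le0$. Only the first constraint is ever active at a feasible vector, yet $v_{\min}(1.1)=1$ and $v_{\min}(\mathrm R)=0$. Both constraints are active at the pair $((0,1),0)$.

The next criterion needs no feasibility assumption and has no exceptional dimension. Call a set $S$ of constraints *shattered* if, for every $\varepsilon\in\{-1,1\}^S$, some tensor satisfies $\varepsilon_pf_p(\mathcal X)>0$ for all $p\in S$.

**Theorem 2.2**

If no set of $\mu+1$ constraints is shattered, then $K=\operatorname{conv}G$, and (R) is tight for every objective with $v_{\min}(\mathrm R)>-\infty$.

*Proof.* Suppose that an extreme point $U$ of $K$ has range $V$ with $\dim V>r$. The traceless matrices in $\mathbb S(V)\cap\mathbb E$ form a space of dimension at least $\mu+1$. Since $U$ is extreme, no nonzero element of this space is orthogonal to all active $M_p$. So there is a set $S$ of $\mu+1$ active constraints that are independent as functionals on it.

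Given signs $\varepsilon_p$, choose $\Delta$ in this space with $\varepsilon_pM_p\bullet\Delta=1$ for all $p\in S$. Put

$$L=\mathbb E^\perp+\operatorname{span}\{\varepsilon_pM_p-\varepsilon_qM_q:\ p,q\in S\}.$$

Then $\dim L\le d$, and the functionals $\varepsilon_pM_p$, $p\in S$, coincide on $K_L$. For small $t>0$, their common value is positive at $U+t\Delta\in K_L$. By (2.4), it is positive at some $U(\mathcal X,\tau)\in G_L$.

After a small perturbation, $\tau\ne0$ and all $\varepsilon_pf_p(\mathcal X/\tau)$ are positive. Thus $S$ is shattered, a contradiction. Hence $K=\operatorname{conv}G$, and tightness follows as in Theorem 2.1. $\square$

The hypothesis of Theorem 2.2 is vacuous for $m\le\mu$, so it recovers [18, Theorem 2.1] and the bound of [5] for (1.1). For $n_2=n_3=1$, it corresponds to the pairwise condition of [1, Proposition 1].

For a given objective, it is enough to inspect the optimal tensors, at the cost of one constraint. The threshold is analogous to that of Waldspurger and Waters [15] for critical points of regular equality-constrained problems with generic cost. Here neither regularity nor genericity is assumed.

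**Theorem 2.3**

Suppose that (1.1) is feasible and that $A^0+\sum_p\lambda_pA^p\succ0$ for some $\lambda\ge0$. Then (1.1) is solvable. If at most $\mu-1$ linearly independent constraints are active at each optimal tensor, then (R) is tight.

*Proof.* Every $U$ feasible for (R) satisfies $U_{12}U_{12}^T\preceq n_3U_{11}$. Hence there are constants $a,b>0$ with

$$M_0\bullet U\ge\Big(M_0+\sum_p\lambda_pM_p\Big)\bullet U\ge a\operatorname{Tr}U_{11}-b\big(1+\sqrt{\operatorname{Tr}U_{11}}\big).$$

The sublevel sets of (R) are therefore compact. By Property 2.1, problem (1.1) attains its infimum $v$.

Let $K'$ be the set of matrices feasible for (R) with $M_0\bullet U\le v+1$, and let $F$ be its subset of matrices of rank at most $r$. Suppose that $v_{\min}(\mathrm R)<v$. Lemma 2.1(1) gives an optimal tensor $\mathcal X$ and points $U_i\in(\operatorname{sk}K')\setminus F$ converging to $U(\mathcal X,1)$.

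For large $i$, the level constraint is inactive at $U_i$, and so is every constraint that is inactive at $\mathcal X$. Thus $T_{K'}(U_i)$ contains every $\Delta\in\mathbb S(\operatorname{range}U_i)$ that has $\Delta_{22}=0$ and is orthogonal to the $M_p$ active at $\mathcal X$. It follows that

$$\dim T_{K'}(U_i)\ge\binom{r+2}2-\binom{n_2+1}2-(\mu-1)=2,$$

a contradiction. $\square$

## 3. Sharpness of the bounds and necessity for generic QTTP problems

If $n\le r$, the relaxation is always tight by Property 2.1. In this section we assume $n\ge r+1$.

Let $U^*\succeq0$ have rank $r+1$ and range $V$, with $U^*_{22}\succ0$. Write $U^*=YY^T$ with $Y\in\mathbb R^{n\times(r+1)}$. The last $n_2$ rows of $Y$ are independent, so $\Delta\mapsto\Delta_{22}$ maps $\mathbb S(V)$ onto $\mathbb S^{n_2}$. Its kernel

$$\mathbb T(V)=\{\Delta\in\mathbb S(V):\Delta_{22}=0\}$$

is therefore a subspace of $\mathbb E$ of dimension $\mu+1$. Let $\Pi\in\mathbb E$ be the matrix for which $\Pi\bullet U=P_{V^\perp}\bullet U$ on $\mathbb E$, where $P_{V^\perp}$ is the orthogonal projector onto $V^\perp$.

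**Lemma 3.1**

Suppose that such a matrix $U^*$ is feasible for (R). Suppose that a set $S$ of $\mu+1$ constraints is active at $U^*$ and that these constraints are independent as functionals on $\mathbb T(V)$. For $t>0$, take the objective

$$M_0=t\Pi-\sum_{p\in S}M_p .$$

Then $M_0\bullet U>0$ for all $U\in K$ other than $U^*/\operatorname{Tr}U^*$, and $v_{\min}(\mathrm R)=0<v_{\min}(1.1)$.

*Proof.* We have $M_0\bullet U\ge0$ on $K$ and $M_0\bullet U^*=0$, so $v_{\min}(\mathrm R)=0$.

If $U\in K$ and $M_0\bullet U=0$, then $U\in\mathbb S(V)$ and all constraints in $S$ are active at $U$. The matrix $U-\sigma(U)U^*$ lies in $\mathbb T(V)$ and is orthogonal to these constraints. It is therefore zero.

In particular, $M_0\bullet U\ge\delta$ on the compact set $G$, for some $\delta>0$. Every feasible tensor then satisfies $f_0(\mathcal X)\ge\delta(\|\mathcal X\|^2+r)$. $\square$

For $y\in\mathbb R^{n_1}$, put

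$$U(\mathcal X,\tau,y)=U(\mathcal X,\tau)+\begin{pmatrix}yy^T&0\\0&0\end{pmatrix}\in\mathbb E .$$

Since $n_1\ge r+1-n_2$, this matrix has rank $r+1$ outside a proper algebraic set of triples $(\mathcal X,\tau,y)$.

**Proposition 3.1**

For all dimensions with $n\ge r+1$, there is a feasible problem (1.1) with $m=\mu+1$ and $v_{\min}(\mathrm R)=0<v_{\min}(1.1)$ such that:

1. $A^0+\sum_p\lambda_pA^p\succ0$ for some $\lambda\ge0$;
2. at most $\mu$ constraints are active at each optimal tensor;
3. $\kappa\le\mu$ if $n=r+1$.

Thus none of the bounds in Theorems 2.1–2.3 can be raised in any of these dimensions.

*Proof.* Choose $U^*=U(\mathcal X_0,1,y)$ of rank $r+1$, with range $V$. Since $U^*\notin\mathbb T(V)$, there are $M_1,\dots,M_{\mu+1}\in\mathbb E$ that are orthogonal to $U^*$ and independent on $\mathbb T(V)$. Change their signs if necessary so that $\mathcal X_0$ is feasible. Take $M_0$ from Lemma 3.1, which gives the gap.

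Applying that lemma to $\operatorname{diag}(Y,0)$ shows that $\max_{0\le p\le m}A^p\bullet Y>0$ for every $Y\in\mathbb D^{n_1}$. By the minimax theorem, some convex combination of $A^0,\dots,A^m$ is positive definite. A small perturbation makes the coefficient of $A^0$ positive. This proves 1.

Let $G_0$ be the compact set of points of $G$ at which all constraints are active. By Lemma 3.1, $\Pi\bullet U\ge\delta'$ on $G_0$, for some $\delta'>0$ independent of $t$. A tensor with all constraints active thus has $f_0\ge t\delta'r$. On the other hand, $f_0(\mathcal X_0)$ does not depend on $t$, because $U(\mathcal X_0,1)\in\mathbb S(V)$. Taking $t$ large proves 2.

If $n=r+1$, then $\Pi=0$. So $G_0$ is empty, which proves 3. $\square$

The main result of this section shows that such a gap occurs for almost every feasible constraint system with $\kappa>\mu$.

**Theorem 3.1**

Fix any $m$ and any dimensions with $n_1\ge n_2(n_3-1)+2$. For all constraint data $(M_1,\dots,M_m)\in\mathbb E^m$ outside a set of Lebesgue measure zero, the following statements are equivalent whenever (1.1) is feasible:

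1. $\kappa\le\mu$;
2. $K=\operatorname{conv}G$;
3. $v_{\min}(1.1)=v_{\min}(\mathrm R)$ for every objective with $v_{\min}(\mathrm R)>-\infty$.

*Proof.* The implications $1\Rightarrow2\Rightarrow3$ hold for all data, by the proof of Theorem 2.1. For $3\Rightarrow1$ we exclude two null sets.

(a) If $(\mathcal X,\tau)\ne0$, then $U(\mathcal X,\tau)$ is a nonzero element of $\mathbb E$. So, for every set $S$ of constraints, $(f_p(\mathcal X,\tau))_{p\in S}$ is a submersion as a function of the data and the nonzero pair. By the parametric transversality theorem, almost all data have this property: at every nonzero pair, the gradients in $(\mathcal X,\tau)$ of the vanishing constraints are linearly independent.

(b) Let $\Omega$ be the set of triples $\omega=(\mathcal X,\tau,y)$ with $(\mathcal X,\tau)\ne0$. Put $D=\dim\Omega$ and $D'=\dim\mathbb E^m$. For $|S|=\mu+1$, let

$$Z_S=\{\omega\in\Omega:\ M_p\bullet U(\omega)=0\ \text{for all }p\in S\}.$$

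Call $\omega\in Z_S$ *regular* if $\tau\ne0$, the range $V$ of $U(\omega)$ has dimension $r+1$, and the $M_p$, $p\in S$, are independent on $\mathbb T(V)$. We bound the dimension of the semialgebraic set of all pairs consisting of data and a nonregular $\omega\in Z_S$.

For fixed $\omega$, the data with $\omega\in Z_S$ form a linear space of dimension $D'-|S|$. The triples with $\tau=0$ or $\operatorname{rank}U(\omega)\le r$ form a set of dimension at most $D-1$. For any other triple, $U(\omega)\notin\mathbb T(V)$. The restrictions to $\mathbb T(V)$ of matrices $M_p\in\mathbb E$ orthogonal to $U(\omega)$ can then be prescribed arbitrarily. Their dependence is thus a proper algebraic condition on the data.

The set in question consequently has dimension at most $D+D'-|S|-1$. We now use the fiber dimension theorem for semialgebraic maps, a consequence of semialgebraic triviality [6, Section 9.3]. It shows that, for almost all data, the nonregular part of each $Z_S$ is empty or has dimension less than $D-|S|$.

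Take data satisfying (a) and (b), and suppose that $\kappa>\mu$. Some set $S$ of $\mu+1$ constraints is active at a feasible pair. By (a), there is a nearby pair $(\mathcal X,\tau)$ at which $f_p=0$ for $p\in S$ and all other constraints are strict.

Again by (a), $Z_S$ is a manifold of dimension $D-|S|$ near $(\mathcal X,\tau,0)$. By (b), it has a regular point $\omega=(\mathcal X',\tau',y')$ so close to this point that the other constraints remain strict at $U(\omega)$. Lemma 3.1 applies to $U^*=U(\omega)/(\tau')^2$ and gives an objective for which statement 3 fails. $\square$

## 4. The exact relaxation ratio for a class of homogeneous QTTP problems

Write $X=(X^1,\dots,X^{n_3})\in\mathbb R^{n_1\times r}$. We consider the homogeneous problem of [18, Section 3], in maximization form, and its relaxation:

$$\begin{aligned}v_{qp}&=\max\{C\bullet XX^T:\ A^p\bullet XX^T\le\alpha_p,\ p=1,\dots,m\},\\ v_{sdp}&=\max\{C\bullet U:\ U\succeq0,\ A^p\bullet U\le\alpha_p,\ p=1,\dots,m\}.\end{aligned}\tag{4.1}$$

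The matrix $C\in\mathbb S^{n_1}$ is arbitrary. The bounds on $v_{sdp}/v_{qp}$ in [12, 14, 18] grow with $\log m$. The bound below depends on neither $m$ nor $n_1$, and complements them when few constraints are active at the optimum. The eigenvalue count in its proof is adapted from Boumal, Voroninski and Bandeira [7].

**Theorem 4.1**

Assume that $A^p\succeq0$ and $\alpha_p>0$ for all $p$, and that $\sum_pA^p\succ0$. Suppose that at most $k\ge1$ constraints are active at each optimal tensor of (4.1). Put

$$j=\max\left\{0,\left\lfloor\frac{k-\binom{r+1}2}{r}\right\rfloor\right\},\qquad \rho=\begin{cases}1,&j=0,\\ 1+\max\{1,j/r\},&j\ge1.\end{cases}$$

Then $v_{qp}\le v_{sdp}\le\rho\,v_{qp}$. For every $k$ and $r$, no smaller constant is valid for all $n_1$ and $m$.

*Proof.* *Upper bound.* By scaling, both values are continuous in $\alpha$. By compactness, the hypothesis on active constraints then persists under small changes of $\alpha$. By Sard's theorem, for almost all $\alpha$ the gradients of the active constraints are independent at every feasible $X$. It suffices to treat such $\alpha$.

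Choose an optimal $X$ with $\|XX^T\|$ as large as possible, and let $S$ be its active set. The first and second order necessary conditions give multipliers $\lambda_p\ge0$, $p\in S$, such that $Q=\sum_p\lambda_pA^p-C$ satisfies

$$QX=0,\qquad Q\bullet HH^T\ge0\quad\text{whenever }A^pX\bullet H=0\text{ for all }p\in S.\tag{4.2}$$

In particular, $\sum_p\lambda_p\alpha_p=v_{qp}$.

We claim that $Q$ has at most $j$ negative eigenvalues. If $\operatorname{rank}X<r$, take $H=yz^T$ in (4.2), with $y$ arbitrary and $0\ne z\in\ker X$. This gives $Q\succeq0$.

If $\operatorname{rank}X=r$, let the columns of $N\in\mathbb R^{n_1\times\nu}$ be orthonormal eigenvectors for the negative eigenvalues of $Q$. Consider the linear map

$$\mathbb S^r\times\mathbb R^{\nu\times r}\to\mathbb R^S,\qquad (Z,R)\mapsto\big(A^pX\bullet(XZ+NR)\big)_{p\in S}.$$

On its kernel, (4.2) gives $\operatorname{Tr}R^TN^TQNR\ge0$, so $R=0$. For small $t$, both matrices $X(I\pm tZ)^{1/2}$ are then feasible. The average of their objective values is $v_{qp}$, so both are optimal. The choice of $X$ forces $XZX^T=0$, and hence $Z=0$. The map is thus injective, and $\binom{r+1}2+\nu r\le k$. This proves the claim.

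Every $U$ feasible for the relaxation satisfies

$$C\bullet U\le v_{qp}-Q\bullet U.\tag{4.3}$$

This settles the case $j=0$. For $j\ge1$, write $U=YY^T$ with $Y^TQY$ diagonal. At most $j$ diagonal entries are negative. Form $X'$ from the columns of $Y$ with the $r$ most negative entries. If fewer than $r$ entries are negative, take all of those columns and pad with zeros.

Since $X'X'^T\preceq U$, the matrix $X'$ is feasible. Since $C\succeq-Q$,

$$v_{qp}\ge-Q\bullet X'X'^T\ge\min\{1,r/j\}\,(-Q\bullet U).$$

Together with (4.3), this proves the upper bound.

*Sharpness.* Only $j\ge1$ needs an argument. Put $k_0=\binom{r+1}2+jr\le k$ and $\gamma=\max\{1,j/r\}$. Fix $0<\delta<1/2$ and an integer $h\ge r/\delta$, and let $\theta=1-2\delta$. Take $n_1=r+j+h$, with blocks of these three sizes. Write $t=\operatorname{Tr}U_{11}/r$, and set

$$\bar A=\operatorname{diag}\big(I_r/r,\ \delta I_j,\ (1-\delta)I_h\big),\qquad C=\operatorname{diag}\big(I_r/r,\ \theta\gamma I_j,\ \theta I_h\big).$$

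The traceless symmetric matrices supported on the blocks $11$, $12$ and $21$ form a space of dimension $k_0-1$. Let $E^1,\dots,E^{k_0}$ be the vertices of a simplex in this space with $0$ in its interior, small enough that $\bar A+E^p\succ0$. Impose the $k_0$ constraints $(\bar A+E^p)\bullet U\le1$. For some $\eta>0$, they imply

$$\bar A\bullet U+\eta\big(\|U_{11}-tI_r\|+\|U_{12}\|\big)\le1.\tag{4.4}$$

For a small $\epsilon>0$, also impose

$$t+j\,a^TU_{22}a\le1+\epsilon,\qquad t+h\,b^TU_{33}b\le1+\epsilon.\tag{4.5}$$

Here $a$ and $b$ range over finite sets of unit vectors. We choose these sets so that the maximum over them of any positive semidefinite form is at least $1-\delta$ times its largest eigenvalue.

The matrix $\operatorname{diag}(0,I_j/j,I_h/h)$ is feasible, so $v_{sdp}\ge\theta(1+\gamma)$. The rank-$r$ matrix $U^0=\operatorname{diag}(I_r,0,0)$ is feasible, has value $1$, and has exactly $k_0$ active constraints. We show that it is the only feasible $U$ with $\operatorname{rank}U\le r$ and $C\bullet U\ge1$.

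For such a $U$, the rank bound and (4.5) give

$$\gamma\operatorname{Tr}U_{22}\le\frac{1+\epsilon-t}{1-\delta},\qquad \operatorname{Tr}U_{33}\le\delta\,\frac{1+\epsilon-t}{1-\delta}.$$

Hence $1\le t+\theta'(1+\epsilon-t)$, where $\theta'=\theta(1+\delta)/(1-\delta)<1$. Together with (4.4) and $\bar A\bullet U\ge t$, this shows that $0\le1-t=O(\epsilon)$ and that $\|U_{11}-tI_r\|+\|U_{12}\|=O(\epsilon)$, uniformly in $U$.

For small $\epsilon$ we thus have $U_{11}\succeq I_r/2$ and $2\gamma\|U_{12}\|\le\eta/2$. The rank bound now gives $U_{22}=U_{21}U_{11}^{-1}U_{12}$, so $\operatorname{Tr}U_{22}\le2\|U_{12}\|^2$. Using (4.4) again,

$$\begin{aligned}1\le C\bullet U&\le\bar A\bullet U+\gamma\operatorname{Tr}U_{22}-\delta\operatorname{Tr}U_{33}\\&\le1-\eta\|U_{11}-tI_r\|-\frac\eta2\|U_{12}\|-\delta\operatorname{Tr}U_{33}.\end{aligned}$$

Therefore $U=tU^0$ and $t=1$.

So $v_{qp}=1$, and every optimal tensor has exactly $k_0\le k$ active constraints. Letting $\delta\to0$ shows that the constant $\rho=1+\gamma$ cannot be lowered. $\square$

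For vector variables, where $r=1$, the exact ratio in Theorem 4.1 is $\rho=k$.
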